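# Ordering Under Censoring with Independent Arrival Times: Two Timestamps Recover the Uncensored Regret Bound

Claude

*Autonomous unpublished manuscript*

A newsvendor who learns an arbitrary discrete demand distribution from sales totals must keep experimenting, and its regret grows logarithmically with the horizon. Observing lost demand would make the regret bounded. We show that the times of the last two sales in each period close this gap. Demand is independent and identically distributed across periods, and customers buy single units. Given their number, their arrival times are independent draws from a fixed, unknown, continuous profile. Orders lie in a known finite range whose lower end is at least two.

For every demand distribution and every horizon, a single policy attains the regret bound of the uncensored empirical-quantile rule up to an absolute constant. Its total regret is finite whenever the optimal order is unique, and it attains the full-observation minimax rate for each fixed critical ratio.

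We also examine coarser observations. The stock-out time alone suffices if the profile is known, but not if it is unknown. With a known profile and orders of at least one unit, one randomly timed look at the shelf per period suffices, whereas no fixed finite set of checkpoints does.

*Subject classifications:* inventory; censored observations; sales timing; nonparametric learning; regret.

## 1. Introduction and Literature Review

Consider a bakery that stocks twenty loaves a day and often sells out. Whether it should stock a twenty-first depends on how often a twenty-first customer comes. Its sales totals cannot settle this, because a day with exactly twenty customers looks the same as a day with thirty. The bakery can try an extra loaf for a while. But any finite trial may mislead it, so it must keep repeating the trial even if twenty is the right number.

The cash register also records when each loaf was sold. Jain et al. (2015) showed how valuable this record can be. In their Bayesian study of Poisson demand over four periods, sales timing recovered on average 76.1% of the profit lost to censoring. Their findings raise three questions. Does timing remain valuable without a parametric demand distribution? Can its performance be guaranteed over every horizon? And how much of the timing record is needed?

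We answer these questions for customers whose arrival times are independent. The main result is that, with two timestamps per period, censoring costs only a constant factor in the regret bound.

### 1.1. Relevant Literature

Bayesian inventory models establish that censoring gives a reason to over-order (Lariviere and Porteus 1999, Ding et al. 2002). Jain et al. (2015) add timing observations to this framework. They prove that the stock-out time is sufficient for Poisson and Brownian demand, ask whether this extends to other demand distributions, and leave open when a single within-period inspection should take place. Bensoussan and Guo (2015) use stock-out times to learn an arrival rate for nonperishable goods. Lau and Lau (1996) had earlier extrapolated hourly sales to estimate demand.

Among nonparametric studies, the closest is Besbes and Muharremoglu (2013). For discrete demand separated from the critical ratio, they find that optimal regret is bounded when demand is observed and logarithmic when only sales are observed. They also show that an indicator of whether any sale was lost largely removes the need to explore. That indicator requires seeing a customer who did not buy, whereas our main result uses only completed transactions. Other online policies based on censored data appear in Huh and Rusmevichientong (2009), Huh et al. (2011), and Lugosi et al. (2017). Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) quantify the limits of offline censored data. None of these nonparametric papers uses sales times.

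Bounded regret also occurs in bandit problems with side information (Bubeck et al. 2013, Lattimore and Munos 2014). The principle that it is possible when the optimal action reveals its own optimality comes from that literature. The general bound of Lattimore and Munos has an extra logarithm of the inverse gap, which we avoid.

Several of our tools have classical antecedents. Reading order statistics backward in time goes back to Rényi (1953) and, for truncated data, to Lynden-Bell (1971). Song (2004) uses two order statistics to identify a parent distribution when the sample size is unknown. Correcting a noisy search by backtracking appears in Feige et al. (1994).

### 1.2. Contribution and Outline

Our main contribution, in §2, is a policy for censored demand that satisfies the uncensored regret bound for each demand distribution, up to a constant that depends on no problem parameter. It rests on an estimator in which periods at one stock level increase the value of a fixed set of earlier experiments at the next level.

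In §3 we show when the stock-out time alone gives the same guarantee. In §4 we show that one random checkpoint does so and that fixed checkpoints do not. Section 5 discusses limitations. Proofs are in the appendix.

## 2. Main Model with Observations of the Last Two Sales

A perishable product is bought at unit cost $c$ and sold at price $r>c>0$. Unmet demand is lost, and leftovers have no value. The critical ratio is $q=(r-c)/r$. In each period the newsvendor chooses a stock level in $\{L,\dots,M\}$, where $L<M$.

Periods are independent and identically distributed. Demand $D$ has an arbitrary distribution on the nonnegative integers, with cdf $F$ and masses $p_k$. Each period is the time interval $[0,1]$, and each customer wants one unit.

**Assumption 1.** *Given $D$, the customers' arrival times are independent draws from a continuous cdf $G$ with $G(0)=0$ and $G(1)=1$.*

We call $G$ the *profile*. The assumption includes Poisson processes with time-varying rates, also when the rate is multiplied by a random daily factor. It places no restriction on $F$. Let $T_k$ be the $k$th arrival time, with $T_k=\infty$ if $D<k$, and let $D(t)$ count arrivals up to time $t$.

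The expected profit $W(y)=r\,\mathbb E\min\{D,y\}-cy$ satisfies $W(x+1)-W(x)=r(q-F(x))$. For $L\le x<M$, define the gap
$$g_x=|F(x)-q|.$$
An order $y$ is *wrong at $x$* if $F(x)<q$ and $y\le x$, or if $F(x)>q$ and $y>x$. Let $K_x(N)$ be the expected number of orders among $y_1,\dots,y_N$ that are wrong at $x$. Telescoping gives the standard decomposition of regret (see Chen and Ma 2024):
$$R_N=\sum_{n=1}^N\mathbb E\Big[\max_{L\le y\le M}W(y)-W(y_n)\Big]=r\sum_{x=L}^{M-1}g_xK_x(N).\tag{1}$$

We distinguish three types of observations.

(i) *Event observation.* Only the sales quantity $\min\{D,y\}$ is seen. It determines whether the product sold out.

(ii) *Two-sale observation.* The sales quantity and the exact times of the last two sales are seen (all sales times, if there are fewer than two).

(iii) *Full observation.* All arrivals are seen, including those after a stock-out.

Under full observation, the sample average approximation (SAA) policy orders the least feasible level at which the empirical cdf reaches $q$, or $M$ if there is none. By Hoeffding's inequality it has
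$$K_x(\infty)\le\sum_{n\ge0}e^{-2ng_x^2}\le 2/g_x^2.\tag{2}$$
Our main result obtains this bound, up to its constant, without seeing any lost demand.

**Proposition 1.** *Let Assumption 1 hold and let $L\ge2$. There are an absolute constant $C$ and a policy that uses two-sale observations and knows only $q$, $L$, and $M$, such that for every $F$ and $G$,*
$$K_x(\infty)\le C/g_x^2\qquad\text{for all }x\text{ with }g_x>0.\tag{3}$$
*Consequently, for every horizon $N$,*
$$R_N\le r\sum_{x=L}^{M-1}\min\{Ng_x,\;C/g_x\}.\tag{4}$$

If the optimal order is unique, then every $g_x$ is positive. Total regret is then finite, and with probability one the policy orders optimally from some period onward. The next result compares the policy with what full observation can achieve. Write $\bar q=\min\{q,1-q\}$.

**Corollary 1.** *Under the assumptions of Proposition 1, the following hold with constants depending only on $q$.*

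(a) *For $0\le\Delta\le\bar q/2$, the minimax regret over instances with $\min_xg_x\ge\Delta$ is of order*
$$r(M-L)\min\{\sqrt N,\,1/\Delta\}$$
*under both two-sale and full observations.*

(b) *For every $F$, $G$, and $N$, the policy of Proposition 1 satisfies*
$$R_N\le C_q\big(R_N^{\rm SAA}+r(M-L)\big),$$
*where $R_N^{\rm SAA}$ is the actual regret of uncensored SAA on the same instance.*

We outline the proof of Proposition 1. Sales totals at stock $x$ reveal $F(x-1)$, so the missing quantity is $p_x$. Let $\mu_k$ be the law of $T_k$ restricted to $[0,1]$, and put
$$A_k(t)=\mathbb P(t<T_k\le1),\qquad \pi_k(t)=\mathbb P(D(t)=k).$$
For $x\ge2$ there are two identities in which the profile does not appear:
$$p_x=\pi_x(t)+A_x(t)-A_{x+1}(t),\qquad \pi_x\,d\mu_{x-1}=\frac{x-1}{x}\,\pi_{x-1}\,d\mu_x.\tag{5}$$

Average the first identity against $\mu_{x-1}$ over a short window before closing. By the second identity, the first two terms can be estimated from periods with stock $x$. The last term requires stock $x+1$, but it is the probability of a rare event and so can be estimated with small variance. As periods at stock $x$ accumulate, the window can shrink. With $n_0$ periods at stock $x$ and $n_1<n_0$ periods at stock $x+1$, we obtain an estimate of $F(x)$ with effective sample size
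$$\nu=n_0^{1/7}n_1^{6/7}.\tag{6}$$
This grows without bound even when experimentation has stopped. Lemma 3 in the appendix defines the estimate.

The policy lowers its stock using sales totals and then audits each reduction using this estimate. Fix a large absolute constant $\lambda$ and set
$$\rho_{ij}=\lambda\,2^{-j/2}\,2^{-(i-j)/28},\qquad i\ge j\ge0.$$

**Procedure Hold$(y,j)$.** Stock $y+1$ for $2^j$ periods and keep the observations as a *reference sample*. Then, for $i=j+1,j+2,\dots$, perform the following *round of index $i$*.

1. Stock $y$ for $2^i$ periods.
2. *Audit.* Estimate $F(y)$ from these periods and the reference sample. If the estimate is below $q+\rho_{ij}$, return to the caller.
3. *Reduce.* For $L\le x<y$, let $\tilde F(x)$ be the fraction of these $2^i$ periods with sales at most $x$. If $\tilde F(x)\ge q+3\rho_{ii}$ for some such $x$, call Hold$(y',i)$, where $y'$ is the least one. If no call is made, or if the call returns, proceed to round $i+1$.

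The policy starts by running this loop at $y=M$ for $i=0,1,\dots$, with no reference sample and no audits.

## 3. Observations of Stock-Out Timing

Suppose now that the newsvendor sees only the sales quantity and the time of the stock-out, if one occurs. Whether this is enough depends on knowledge of the profile.

We say that an observation model *forces logarithmic regret* if it contains two instances, each with a unique optimal order, for which the following holds. There is a $\gamma>0$ such that, for all large $N$, every policy has $R_N\ge\gamma\log N$ on at least one of the two.

**Proposition 2.** *Let $L\ge1$.*

(a) *Under Assumption 1 with $G$ known, sales and stock-out times admit a policy satisfying* (3) *and* (4).

(b) *Under Assumption 1 with $G$ unknown, these observations force logarithmic regret. If $L=1$, this remains true when all sales times are observed.*

(c) *Suppose instead that arrivals form a renewal process, restarted each period, with an unknown distribution of positive interarrival times. Then sales, the stock-out time, and the time of the first sale admit a policy satisfying* (3) *and* (4).

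Part (b) shows that Proposition 1 needs both the extra timestamp and the restriction $L\ge2$. An early stock-out can mean either that many customers came or that customers tend to come early. The time of the preceding sale separates these explanations. Part (c) covers the renewal model of Jain et al. (2015), for which the estimation step is much simpler.

## 4. Observations at Discrete Times: Fixed and Random Checkpoints

A store without timestamps can still inspect the shelf. With *fixed checkpoints*, it records sales and the exact inventory at finitely many times in the period. These times may depend on the stock level but are otherwise the same in every period.

With a *random checkpoint*, it records sales and makes one inspection, noting only whether the shelf is empty. In a period with stock $y$, it draws an independent uniform variable $\xi$ on $(0,1)$ and inspects at a time $t$ satisfying
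$$G(t)=\exp(-\xi^2/y).\tag{7}$$

**Proposition 3.** *Let Assumption 1 hold with $G$ known, and let $L\ge1$.*

(a) *Every finite set of fixed checkpoints forces logarithmic regret.*

(b) *The random checkpoint* (7) *admits a policy satisfying* (3) *and* (4).

For the distribution-free problem, this answers the question of when to inspect, up to constants. The inspection should vary from period to period, and it suffices to place it within the last $1/y$ of expected traffic, with extra weight near closing. With no checkpoints, part (a) is the logarithmic lower bound found by Besbes and Muharremoglu (2013).

## 5. Concluding Remarks and Extensions

When arrival times are independent, the timing of completed sales removes the need for perpetual experimentation. No parametric demand model is required, and the resulting regret has the order attainable with full observation.

Some assumption on arrivals is unavoidable. Suppose that $y$ customers always arrive in the first half of the period and that one more may arrive independently in the second half. At stock $y$, the sales times say nothing about that last customer.

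Three limitations remain. First, the constant $C$ produced by our proof is very large, so the result establishes an order of magnitude and does not supply a tuned policy. Second, timestamps are exact. Rounded timestamps amount to fixed checkpoints, to which Proposition 3(a) applies, although its examples need very small gaps when the grid is fine. Third, we do not cover multiunit purchases or profiles that vary unobservably across periods.

## Appendix

We use the inequalities of Hoeffding and Bernstein and two further standard results.

* **DKW inequality** (Massart 1990). The empirical cdf of $n$ independent draws from any distribution is within $z$ of the true cdf everywhere, except with probability at most $2e^{-2nz^2}$.
* **Bretagnolle–Huber inequality** (see Lattimore and Szepesvári 2020, Chapter 14). For every event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

### Proof of Proposition 1

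We first construct the estimator and then analyze the policy.

Since $\mathbb P(D(t)\le k)=F(k)+A_{k+1}(t)$, we have $\pi_k=p_k+A_{k+1}-A_k$ for $k\ge1$. Given $D=d\ge k$, the variable $G(T_k)$ is a uniform order statistic, with density $(k/u)\binom dku^k(1-u)^{d-k}$. Hence
$$\mu_k(dt)=k\,\pi_k(t)\,\frac{dG(t)}{G(t)}.$$
These two facts give (5).

The value $A_k(t)$ depends on $t$ only through $G(t)$. Write $a_k(v)=A_k(t)$ when $G(t)=e^{-v}$. The same two facts give
$$a_k(0)=0,\qquad a_k'=k\,(p_k+a_{k+1}-a_k)\in[0,k].\tag{8}$$

**Lemma 1.** *For $x\ge2$ and all $t$, $A_{x+1}(t)\le7A_{x-1}(t)^{1/3}$.*

*Proof.* If $G(t)=0$, then $A_{x+1}(t)=\mathbb P(D\ge x+1)\le A_{x-1}(t)$. Otherwise let $v=-\log G(t)$, $a=a_{x+1}(v)$, and $\ell=a/(4(x+1))$. By (8), $v\ge2\ell$ and $a_{x+1}(v-2\ell)\ge a/2$.

On $\{D\ge x+1\}$, put $S_k=-\log G(T_k)$ for $k\le x+1$. Given $D$ and $S_{x+1}$, the $G$-values of the first $x$ arrivals are uniform order statistics on $(0,e^{-S_{x+1}})$. Thus $S_x-S_{x+1}$ and $S_{x-1}-S_x$ are conditionally independent exponential variables with rates $x$ and $x-1$. Each is at most $\ell$ with probability at least $1-e^{-a/12}\ge a/13$. Therefore
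$$a_{x-1}(v)\ge\frac a2\Big(\frac a{13}\Big)^2\ge\Big(\frac a7\Big)^3.\qquad\square$$

**Lemma 2.** *Let $\bar Y$ be the average of $n$ independent copies of a variable in $[0,b]$ with mean $\beta\le w$. Then, for all $z>0$,*
$$\mathbb P\big(|\min\{w,\bar Y\}-\beta|>z\big)\le2e^{-nz^2/(3bw)}.$$

*Proof.* Both quantities lie in $[0,w]$, so we may assume $z<w$. Truncation does not increase the error, and the variance of the variable is at most $bw$. Bernstein's inequality gives the bound $2\exp\{-nz^2/(2bw+2bz/3)\}$. $\square$

Set $\kappa=2^{-10}$.

**Definition 1.** An observation model is *auditable* if the following holds for each $L\le x<M$ and all powers of two $n_0>n_1\ge1$. There is an estimator $\hat F$, computed from $n_0$ periods at stock $x$ and $n_1$ independent periods at stock $x+1$, such that on every instance
$$\mathbb P\big(|\hat F-F(x)|>z\big)\le6e^{-\kappa\nu z^2}\qquad\text{for all }z>0,\tag{9}$$
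with $\nu$ as in (6).

By continuity of its right side, (9) also holds with "$\ge z$" in place of "$>z$."

**Lemma 3.** *Under Assumption 1 with $L\ge2$, two-sale observations are auditable without knowledge of $G$.*

*Proof.* **The estimator.** At stock $x$, the observation determines $T_{x-1}$ and $T_x$, including whether they are infinite. Let $\hat\mu_k$ and $\hat A_k$, for $k=x-1,x$, and $\hat\pi_{x-1}$ be the empirical versions from the $n_0$ periods. Let $\tilde A_{x+1}$ be the empirical version from the $n_1$ periods. Put
$$m=(n_1/n_0)^{3/7},\quad w=11m^{1/3},\quad \theta=\frac{x-1}x,\quad \eta=A_{x-1}(0),\quad\hat\eta=\hat A_{x-1}(0).$$

If $\hat\eta=0$, set $\hat p=0$. Otherwise, the finite observed values of $T_{x-1}$ are almost surely distinct and positive. Let $\tau$ be the least nonnegative number that exactly $\lceil mn_0\hat\eta\rceil$ of them exceed. Because $1/n_0\le m$, the mass $\alpha=\hat A_{x-1}(\tau)$ satisfies
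$$m\hat\eta\le\alpha\le2m.$$
With all integrals taken over $(\tau,1]$, define
$$P=\frac1\alpha\Big[\int\hat A_x\,d\hat\mu_{x-1}+\theta\int\hat\pi_{x-1}\,d\hat\mu_x\Big],\qquad
\hat\beta=\min\Big\{w,\ \frac1\alpha\int\tilde A_{x+1}\,d\hat\mu_{x-1}\Big\}.$$
Let $\hat p$ be the projection of $P-\hat\beta$ onto $[0,\hat A_x(0)]$. In either case the estimator is
$$\hat F=1-\hat A_x(0)+\hat p\in[0,1].$$

**Error from the periods at stock $x$.** We may assume $z<1$. Let
$$\varepsilon=\max_{k\in\{x-1,x\}}\ \sup_t|\hat A_k(t)-A_k(t)|.$$
Apply DKW to $T_{x-1}$ and $T_x$, with infinite values recoded as zero. Since $n_0m^2=\nu$,
$$\mathbb P(\varepsilon>mz/28)\le4e^{-\nu z^2/392}.\tag{10}$$
Now condition on the $n_0$ periods and suppose that $\varepsilon\le mz/28$. Note that $F(x)=1-A_x(0)+p_x$.

If $\hat\eta\le\varepsilon$, then $\hat p$ and $p_x$ both lie in $[0,2\varepsilon]$, so $|\hat F-F(x)|\le3\varepsilon\le z$.

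Suppose that $\hat\eta>\varepsilon$, so that $\eta\le2\hat\eta$. Let $\beta=\alpha^{-1}\int A_{x+1}\,d\hat\mu_{x-1}$. By (5),
$$\begin{aligned}\alpha(P-\beta-p_x)={}&\int(\hat A_x-A_x)\,d\hat\mu_{x-1}+\theta\int(\hat\pi_{x-1}-\pi_{x-1})\,d\hat\mu_x\\&+\theta\int\pi_{x-1}\,d(\hat\mu_x-\mu_x)-\int\pi_x\,d(\hat\mu_{x-1}-\mu_{x-1}).\end{aligned}$$

We bound the four terms in absolute value. The first is at most $\varepsilon\hat\eta$. The second is at most $4\varepsilon\hat\eta$, because
$$\pi_{x-1}(t)=A_{x-1}(0)-A_{x-1}(t)-A_x(0)+A_x(t),$$
and likewise for the empirical version.

For the other two terms, write $\pi_k(t)=\mathbb P(T_k\le t)-\mathbb P(T_{k+1}\le t)$. For $k\ge x-1$, this is a difference of two continuous nondecreasing functions with values in $[0,\eta]$. For such a function $f$, each nonempty set $\{t>\tau:f(t)>u\}$ is an interval $(t',1]$. On such an interval the empirical and true measures differ by at most $\varepsilon$. Integrating over $u\in[0,\eta]$ shows that each of the last two terms is at most $2\varepsilon\eta$. Hence
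$$|P-\beta-p_x|\le\frac{5\varepsilon\hat\eta+4\varepsilon\eta}{m\hat\eta}\le\frac{13\varepsilon}m.$$

Since $0\le p_x\le\hat A_x(0)+\varepsilon$, the projection satisfies $|\hat p-p_x|\le\max\{\varepsilon,|P-\hat\beta-p_x|\}$. Therefore
$$|\hat F-F(x)|\le14\varepsilon/m+|\hat\beta-\beta|\le z/2+|\hat\beta-\beta|.$$

**Error from the periods at stock $x+1$.** By Lemma 1,
$$\beta\le A_{x+1}(\tau)\le7(\alpha+\varepsilon)^{1/3}\le7(3m)^{1/3}\le w.$$
Before truncation, $\hat\beta$ averages $n_1$ conditionally independent copies of
$$\frac1\alpha\int\mathbf 1\{t<T_{x+1}\le1\}\,\hat\mu_{x-1}(dt).$$
This variable lies in $[0,1]$ and has conditional mean $\beta$. Since $n_1m^{-1/3}=\nu$, Lemma 2 bounds the conditional probability of $|\hat\beta-\beta|>z/2$ by $2e^{-\nu z^2/132}$. Together with (10), this proves (9). $\square$

**Lemma 4.** *There are absolute constants $\lambda$ and $C$ such that, in every auditable model with independent and identically distributed periods and observed sales, the policy of §2 satisfies* (3).

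*Proof.* By a *call* we mean an execution of Hold other than the initial loop. We call $j$ its *birth index*. Assign to each potential call its own independent supply of periods, for its reference sample and for all its rounds. This does not change the law of the process, because no period is consumed twice.

A call's audit estimates $\hat F_i$ are now defined for every $i>j$, whether or not round $i$ is reached. Given the history at its creation, the errors $Z_i=\hat F_i-F(y)$ satisfy (9) with $\nu=\nu_{ij}$, where
$$\nu_{ij}=2^j2^{(i-j)/7},\qquad\nu_{ij}\rho_{ij}^2=\lambda^22^{(i-j)/14}.\tag{11}$$
Let $\phi$ be the first $i>j$ with $\hat F_i<q+\rho_{ij}$, and let $\phi=\infty$ if there is none. The call can return only in round $\phi$.

**Step 1: Calls rarely fail.** Call a round of index $j$ at level $y$ *good* if both of the following hold:

* $|\tilde F(x)-F(x)|\le\rho_{jj}$ for all $L\le x<y$;
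* the call it creates, if any, has $\phi=\infty$.

Given the history before the round, the first condition fails with probability at most $2e^{-2\lambda^2}$, by DKW. When it holds, any call created has $F(y')\ge q+2\rho_{jj}$. Such a call fails audit $i$ only if $Z_i<-\rho_{jj}$. Thus the round is good with conditional probability at least $1-\delta_1$, where
$$\delta_1=2e^{-2\lambda^2}+\sum_{d\ge1}6\exp(-\kappa\lambda^22^{d/7}).$$

Late failures are unlikely at every stock level. If $\phi=i\ge j+2$, then audit $i-1$ passes and audit $i$ fails, so
$$Z_{i-1}-Z_i>\rho_{i-1,j}-\rho_{ij}>\rho_{i-1,j}/50.$$
One of $|Z_{i-1}|$ and $|Z_i|$ therefore exceeds $\rho_{i-1,j}/100$. By (9) and (11), for $d\ge2$ the conditional probability that $j+d\le\phi<\infty$ is at most
$$\delta_d=\sum_{k\ge d}12\exp\big(-10^{-4}\kappa\lambda^22^{(k-1)/14}\big).$$
By dominated convergence, we can fix an absolute $\lambda\ge1$ with $\sum_{d\ge1}\delta_d\le1/8$.

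**Step 2: Each index is used at most twice in expectation.** Let $B_i$ be the expected total number of rounds of index $i$. From one round to the next in time, the index increases by one unless a call returns. If a call with birth index $j$ returns, the next index is $j+1$.

Between consecutive rounds of index $i$, some call with birth index $j<i$ and $i\le\phi<\infty$ must therefore return. Each call returns at most once, and each round creates at most one call. By Step 1,
$$B_i\le1+\sum_{j<i}B_j\,\delta_{i-j}.$$
Induction gives $B_i\le2$ for all $i$.

**Step 3: Orders that are too high.** Suppose $F(x)=q+g$ with $g>0$. Let $i_0$ be the least $i$ with $4\rho_{ii}\le g$, so that $2^{i_0}\le32\lambda^2/g^2$. Let $H_i\le2$ be the expected number of rounds of index $i$ at levels above $x$.

Every round of index $i+1$ has a *parent* of index $i$. This is the preceding round of the same loop or, for the first round of a call, the round that created the call. A round has at most two children, and their levels do not exceed its own.

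Consider a good round of index $i\ge i_0$ at a level above $x$. If its audit fails, it has no children. Otherwise, since $\tilde F(x)\ge q+3\rho_{ii}$, it creates a call at a level at most $x$. That call never returns, so the round's own loop does not resume. In neither case does the round have a child above $x$. Hence
$$H_{i+1}\le2\delta_1H_i\le H_i/4\qquad\text{for }i\ge i_0.$$

Charge each reference sample to the round that created its call. A round of index $i$ is then charged at most $2^{i+1}$ periods, none above its own level. It follows that
$$K_x(\infty)\le\sum_i2^{i+1}H_i\le12\cdot2^{i_0}\le384\lambda^2/g^2.$$

**Step 4: Orders that are too low.** Suppose $F(x)=q-g$ with $g>0$. Every order at most $x$ belongs to the reference sample or to a round of a call whose level is at most $x$.

A round of index $j$ at level $y$ creates such a call only if $y>L$ and $\tilde F(\min\{x,y-1\})\ge q$. By Hoeffding's inequality, this has conditional probability at most $\exp(-2^{j+1}g^2)$. The reference sample and the first round of that call take $3\cdot2^j$ periods. By Step 2, the expected total of such periods is at most
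$$6\sum_{j\ge0}2^j\exp(-2^{j+1}g^2).\tag{12}$$

A later round of such a call, with index $i+1$ where $i>j$, occurs only if audit $i$ passes. That requires $Z_i\ge g+\rho_{ij}$. Put $d=i-j$ and $u=2^ig^2$. By (11),
$$\nu_{ij}(g+\rho_{ij})^2\ge\max\{u2^{-6d/7},\,2^{d/14}\}\ge\tfrac12\big(u^{1/13}+2^{d/14}\big).$$
The last inequality holds because the maximum is at least the geometric mean with weights $1/13$ and $12/13$, which equals $u^{1/13}$. At most two calls are born at each index in expectation. The later rounds therefore contribute at most
$$24\sum_{d\ge1}\exp\big(-\tfrac\kappa22^{d/14}\big)\ \sum_{i\ge0}2^i\exp\big(-\tfrac\kappa2(2^ig^2)^{1/13}\big).\tag{13}$$

For any $a,b>0$, comparison with an integral gives
$$\sum_{i\ge0}2^ie^{-a(2^ig^2)^b}\le\frac2{g^2}\int_0^\infty e^{-au^b}\,du.$$
Thus (12) and (13) are each at most an absolute constant times $g^{-2}$. $\square$

Lemmas 3 and 4 give (3). Inequality (4) follows from (1) and $K_x(N)\le N$. This proves Proposition 1. $\square$

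### Proof of Corollary 1

(a) The upper bound follows from (4), since $\min\{Ng_x,C/g_x\}\le\min\{\sqrt{CN},C/\Delta\}$.

For the lower bound, allow full observation and fix $G$. Put $g=\max\{\Delta,\bar q/(2\sqrt N)\}$. Consider the two distributions on $\{L,M\}$ with $p_L=q\pm g$. All gaps equal $g$, and any order is wrong at $x$ under exactly one of the two.

Their divergence per period is at most $16g^2/\bar q$. By the Bretagnolle–Huber inequality, in each period $n\le g^{-2}$ the two probabilities of being wrong at $x$ sum to at least $\frac12e^{-16/\bar q}$. By (1), the two regrets sum to at least
$$\tfrac14e^{-16/\bar q}\,r(M-L)\min\{Ng,1/g\}.$$
Finally, $\min\{Ng,1/g\}\ge(\bar q/2)\min\{\sqrt N,1/\Delta\}$.

(b) By (1) and (4), it suffices to show that, for each $x$ with $g=g_x>0$,
$$n:=\min\{N,\lfloor g^{-2}\rfloor\}\le C_q'\big(1+K_x^{\rm SAA}(N)\big).$$
This is immediate if $n<32/\bar q^2$. Otherwise let $\delta=\sqrt{8/n}\le\bar q/2$, and note that $g\le n^{-1/2}$.

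Rescale the masses of $F$ on $\{0,\dots,x\}$ and on its complement to obtain $F'$, with $F'(x)$ at distance $\delta$ from $q$ on the side opposite to $F(x)$. Under $F'$, (2) bounds the expected number of SAA orders wrong at $x$ by $n/4$. Let $E$ be the event that at least half of the first $n$ orders are wrong at $x$ for $F$. Markov's inequality gives $\mathbb P_{F'}(E)\ge1/2$.

Under $F$, the one-period likelihood ratio has second moment
$$1+\frac{(g+\delta)^2}{F(x)(1-F(x))}\le1+\frac{60}{\bar qn}.$$
By Cauchy–Schwarz, $\mathbb P_F(E)\ge\frac14e^{-60/\bar q}$. Hence $K_x^{\rm SAA}(N)\ge\frac n8e^{-60/\bar q}$. $\square$

### Proof of Proposition 2

The negative results use a standard change-of-measure argument.

**Lemma 5.** *Suppose that two instances have unique optimal orders, and that $y$ is optimal in the first but not in the second. Suppose also that the observation at stock $y$ has the same law in both, and that the divergence $k$ of the first law of a full period from the second is finite. Then the model forces logarithmic regret.*

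*Proof.* Let $Y$ count the orders other than $y$ in the first $N$ periods. Let $b>0$ be the smallest one-period loss of a suboptimal order in either instance. Primes refer to the second instance. Then $R_N\ge b\,\mathbb EY$ and $R_N'\ge b\,\mathbb E'(N-Y)$.

By the chain rule and data processing, the divergence between the laws of the observed histories is at most $k\,\mathbb EY\le kR_N/b$. Applying the Bretagnolle–Huber inequality to $\{Y\ge N/2\}$ gives
$$R_N+R_N'\ge\frac{bN}4e^{-kR_N/b}.$$
Thus $\max\{R_N,R_N'\}\ge(b/2k)\log N$ for all large $N$. $\square$

(a) The stock-out time determines the outcome of the inspection (7). The claim therefore follows from Proposition 3(b), proved below.

(b) Fix $L\le y<M$. Let $D=y$ with probability $\alpha\in(0,1)$, and $D=y+1$ otherwise. Then
$$\mathbb P(T_y\le t)=h_\alpha(G(t))^y,\qquad h_\alpha(u)=u\,[1+(1-\alpha)y(1-u)]^{1/y}.$$
The function $h_\alpha$ is a smooth bijection of $[0,1]$, with derivative
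$$[1+(1-\alpha)y(1-u)]^{1/y-1}\,\big[1+(1-\alpha)y(1-u)-(1-\alpha)u\big]>0$$
on the closed interval.

Take $G=h_\alpha^{-1}$. At stock $y$, sales then equal $y$ and the stock-out time is uniform, whatever the value of $\alpha$. Choose $\alpha=q+\bar q/2$ for the first instance and $\alpha=q-\bar q/2$ for the second. Their unique optimal orders are $y$ and $y+1$. Both profiles have densities bounded above and away from zero, so the divergence is finite and Lemma 5 applies. For $y=1$, the stock-out time is the only sales time, which gives the last claim.

(c) Pair up the $n_0$ periods at stock $x$. In each pair, take $T_x$ from the first period and $T_1'$ from the second. By the renewal property, $\mathbb P(T_x+T_1'>1)=F(x)$. Hoeffding's inequality shows that the average of these $n_0/2$ indicators errs by more than $z$ with probability at most $2e^{-n_0z^2}$. The model is thus auditable, and Lemma 4 applies. $\square$

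### Proof of Proposition 3

(a) Fix $L\le y<M$. Let $u_1>\dots>u_J$ be the distinct values in $(0,1)$ taken by $1-G$ at the checkpoints used with stock $y$. Define
$$Q(u)=u^y(1-u)\prod_{k=1}^J(1-u/u_k)^y=\sum_{d=y}^{d^*}Q_du^d,$$
where $d^*$ is the degree. Then $Q_y=1$ and $\sum_dQ_d=0$.

Let $p^0$ put mass $q$ on $y$ and spread the remaining mass evenly over $y+1,\dots,d^*$. For small $\Delta>0$, the vectors $p_d^\pm=p_d^0\pm\Delta Q_d$ are probability distributions with the same finite support. Their unique optimal orders are $y$ and $y+1$, respectively.

At stock $y$, both distributions sell out with probability one. Checkpoints with $G\in\{0,1\}$ thus have deterministic outcomes, and checkpoints with equal values of $G$ have equal outcomes. It remains to consider the $J$ distinct checkpoints.

Fix cumulative sales $s_1\le\dots\le s_\ell=s<y$ at the first $\ell$ of them. Given $D=d$, the multinomial probability of these values is
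$$d(d-1)\cdots(d-s+1)\,u_\ell^{\,d-s}$$
times a factor that does not depend on $d$. The difference between the probabilities under $p^+$ and $p^-$ is therefore a multiple of $Q^{(s)}(u_\ell)$. This vanishes because $u_\ell$ is a root of multiplicity $y$.

The probability of these values followed by an empty shelf at the next checkpoint is obtained by subtraction from probabilities of the same kind, with the case $\ell=0$ having probability one. Hence the observation at stock $y$ has the same law under $p^+$ and $p^-$, and Lemma 5 applies.

(b) By Lemma 4, it suffices to prove auditability. At stock $y$, the variable $V=\xi^2/y$ has density $f_y(v)=\frac12\sqrt{y/v}$ on $(0,1/y)$. Let $I$ indicate that the product is in stock at the inspection and sold out at closing. Then $I$ is observed, and $\mathbb E[I\mid V]=a_y(V)$.

Put
$$w=(n_1/n_0)^{2/7},\qquad h=\frac w{x+1},\qquad\omega(v)=\frac{2(h-v)}{h^2}\quad(0\le v\le h).$$
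The weight $\omega$ integrates to one and vanishes at $h$. Multiply (8), with $k=x$, by $\omega$ and integrate by parts to obtain
$$p_x=\int_0^h\Big(\frac2{xh^2}+\omega(v)\Big)a_x(v)\,dv-\beta,\qquad\beta=\int_0^h\omega(v)\,a_{x+1}(v)\,dv.\tag{14}$$
By (8), $0\le\beta\le w$.

In each period at stock $x$, compute
$$U=\mathbf 1\{D<x\}+I\,\mathbf 1\{V\le h\}\,\frac{2/(xh^2)+\omega(V)}{f_x(V)}.$$
By (14), $\mathbb EU=F(x)+\beta$. The two summands are never both positive, and $w/2\le xh\le1$. Consequently,
$$0\le U\le8(xh)^{-3/2}\le8(2/w)^{3/2}.$$
Since $n_0w^3=\nu$, Hoeffding's inequality shows that the average $\bar U$ errs by more than $z/2$ with probability at most $2e^{-\nu z^2/1024}$.

In each period at stock $x+1$, compute
$$U'=I\,\mathbf 1\{V\le h\}\,\frac{\omega(V)}{f_{x+1}(V)}.$$
This variable lies in $[0,4/\sqrt w]$ and has mean $\beta$. Since $n_1/\sqrt w=\nu$, Lemma 2 shows that $\min\{w,\bar U'\}$ errs by more than $z/2$ with probability at most $2e^{-\nu z^2/48}$.

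Therefore $\hat F=\bar U-\min\{w,\bar U'\}$ satisfies (9). $\square$
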